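# A Short Proof of a Corrected Contraction Theorem for the Decentralized Inexact Newton Algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The main theorem of Ghalkha, Ben Issaid, Elgabli, and Bennis on the decentralized inexact Newton (DIN) algorithm asserts that each iteration contracts a weighted distance to the solution of the current Newton subproblem. We show that the statement is false as printed: its norm fails on every irregular connected graph, and its constant is too large on some regular graphs. We then give a short proof of a corrected statement, under the same smoothness and strong convexity assumptions, for every connected graph and every positive penalty parameter. The proof squares the two update equations and adds them. It omits the separate bound on the dual error used in the standard analysis of this update. On regular graphs, our norm is the published one, and the best possible contraction factor lies between $1-2\zeta$ and our factor $1/(1+\zeta)$. On sufficiently well-connected regular graphs, the published statement follows unchanged.

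**INDEX TERMS** Distributed optimization, second-order methods, primal-dual methods, linear convergence.

## I. INTRODUCTION

Many learning and estimation tasks ask a network of devices to minimize a sum of private loss functions while communicating only with their neighbors. Newton's method needs few iterations for such tasks, but its direction depends on the Hessians of all devices. The DIN algorithm of Ghalkha et al. [1] treats this direction as the solution of a quadratic consensus problem. In each round it applies one step of the proximal primal-dual algorithm (Prox-PDA) [2] to that problem.

The guarantee offered for DIN is [1, Theorem 1], a one-step contraction inequality derived through three lemmas. This paper looks for the simplest route to that guarantee. The printed inequality has counterexamples, so it cannot be proved verbatim. We prove it with a corrected norm and constant, and we show that corrections to both are unavoidable.

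### A. RELATED WORKS

For a fixed subproblem, the DIN update is the decentralized alternating direction method of multipliers (ADMM) in the form [3, Eq. (9)]. Its linear convergence is therefore known, and our concern is the proof. Two groups of arguments are relevant.

#### 1) PROOFS THROUGH AN ERROR BOUND

The closest result is that of Shi et al. [3], who build on Deng and Yin [4]. Their proof has two stages. The first shows that the squared error decreases by certain residual terms. The second returns to the update equation, bounds the dual error by those residuals, and balances coefficients with a free parameter. Mokhtari et al. [5, Theorem 1] treat the proximal method of multipliers in this way, and [1] follows the same plan.

Recent analyses isolate the second stage as a property of the saddle-point operator. Dirren et al. [6] use an inverse Lipschitz property, and Ding et al. [7] use metric subregularity. Convergence then follows quickly, but the property needs its own proof.

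#### 2) DIRECT PROOFS

Iutzeler et al. [8] determine the asymptotic rate of distributed ADMM by spectral analysis. The closest method to ours is that of Alghunaim and Sayed [9], who square the primal and dual error recursions and add them so that the cross terms cancel. Their proof concerns an explicit gradient step and requires upper bounds on both step sizes.

We borrow this cancellation. We also use two classical devices: expanding an implicit step around the new iterate, as for the proximal point method [10], and centering the Hessian at the midpoint of its spectral interval, as for gradient descent [11]. What we add is a choice of norm in which the cancellation works for the implicit DIN step, with no condition on the penalty. Table 1 compares the arguments.

**TABLE 1. Ingredients of one-step contraction proofs**

| Proof | Primal step | Separate error bound | Free parameter in the rate | Step or penalty restricted |
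|---|---|---|---|---|
| [1] | Implicit | Yes | Yes | Yes |
| [3], [5] | Implicit | Yes | Yes | No |
| [6] | Implicit | Yes | No | Yes |
| [9] | Explicit | No | No | Yes |
| This paper | Implicit | No | No | No |

### B. CONTRIBUTIONS AND OUTLINE

For smooth, strongly convex subproblems on a connected graph, our contributions are the following.

- We prove a one-step contraction for DIN in a degree-weighted norm, for every positive penalty. The proof is a single calculation and invokes no outside result.
- We deduce a corrected version of the three-term rate in [1]. On regular graphs satisfying a spectral condition, we deduce the printed theorem itself.
- We give counterexamples to the printed norm and constant. We also prove a lower bound on the contraction factor, which on regular graphs is at least $1-2\zeta$.

Sections II and III set up the problem and the algorithm. Section IV states the theorem, Section V gives the counterexamples and the lower bound, and Section VI concludes. The whole proof of the theorem is in Appendix A. Appendices B–D prove the statements that compare it with [1].

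## II. SYSTEM MODEL AND PROBLEM FORMULATION

A connected graph joins $N\ge2$ devices, which aim to solve

$$\min_{x\in\mathbb R^p}\ \frac1N\sum_{i=1}^N f_i(x). \tag{1}$$

Device $i$ has degree $\delta_i$. The smallest, average, and largest degrees are $\delta_{\min}$, $\bar\delta$, and $\delta_{\max}$. We write $\|x\|_M^2=x^TMx$ and use the following matrices, each extended by a Kronecker product with $I_p$.

- $D$ is the diagonal matrix of degrees.
- $A$ is the oriented incidence matrix, so that $Ax$ has a block $x_i-x_j$ for each edge $(i,j)$ with $i<j$. Its smallest nonzero singular value is $\sigma$, and its largest is $\sigma_{\max}$.
- $L_+=2D-A^TA$ is the signless Laplacian, whose quadratic form is $\sum_{(i,j)}\|x_i+x_j\|^2$.

These definitions give

$$0\preceq L_+\preceq 2D\preceq2\delta_{\max}I,\qquad \|A^Tv\|\ge\sigma\|v\|\quad\text{for } v\in\operatorname{range}A. \tag{2}$$

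At iteration $k$, device $i$ holds a model $x_i^k$. Let $g$ stack the gradients $\nabla f_i(x_i^k)$, and let $Q$ be block diagonal with the regularized Hessians $\nabla^2f_i(x_i^k)+\alpha_iI$ as blocks. The Newton subproblem is

$$\min_{d\in\mathbb R^{Np}}\ \phi(d)=\tfrac12d^TQd-g^Td\quad\text{s.t.}\quad Ad=0. \tag{3}$$

The smoothness and strong convexity assumptions [1, Eqs. (19), (20)] on the positive definite matrix $Q$ amount to

$$\mu I\preceq Q\preceq LI,\qquad 0<\mu\le L. \tag{4}$$

Problem (3) has a unique minimizer $d^\star$, at which the gradient is orthogonal to $\ker A$. Hence there is a unique $y^\star\in\operatorname{range}A$ with

$$Qd^\star+A^Ty^\star=g,\qquad Ad^\star=0. \tag{5}$$

The quantities $Q$, $g$, $d^\star$, and $y^\star$ depend on $k$, which we suppress.

## III. THE DIN ALGORITHM

Given a penalty $\rho>0$, DIN updates the direction $d$ and the multiplier $y$ by [1, Eqs. (11), (12)]:

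$$(Q+2\rho D)\,d^k=g-A^Ty^{k-1}+\rho L_+d^{k-1}, \tag{6}$$

$$y^k=y^{k-1}+\rho Ad^k. \tag{7}$$

It then sets $x_i^{k+1}=x_i^k-d_i^k$. The multiplier is denoted $\boldsymbol\mu$ in [1].

As in [3], we take the initial multiplier $y^{-1}$ in $\operatorname{range}A$, so that every $y^k$ lies there. This does not restrict the algorithm, because the devices store only $A^Ty$. Some such convention is needed in any contraction statement, since (7) never changes the component of $y$ in $\ker A^T$.

## IV. CONVERGENCE ANALYSIS

Put $u^k=(y^k,d^k)$ and $u^\star=(y^\star,d^\star)$, and define

$$G_0=\begin{bmatrix}I&0\\0&2\rho^2\delta_{\min}I\end{bmatrix},\qquad G=\begin{bmatrix}I&0\\0&2\rho^2D\end{bmatrix}. \tag{8}$$

The two matrices coincide on regular graphs. The claim of [1, Theorem 1] is that, for $\gamma>1$,

$$\|u^k-u^\star\|_{G_0}^2\le\frac1{1+\zeta_0}\|u^{k-1}-u^\star\|_{G_0}^2, \tag{9}$$

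where

$$\zeta_0=\min\left\{\frac{2\rho\mu\sigma}{\gamma L(\mu+L)},\ \frac{(2\rho\delta_{\min}-1)(\gamma-1)\sigma}{2\gamma\rho\delta_{\max}},\ \frac{\mu L}{\rho\delta_{\min}(\mu+L)}\right\}. \tag{10}$$

Its derivation assumes $1/(2\delta_{\min})\le\rho\le1/\sigma_{\max}$. Section V refutes the claim within that range. The corrected theorem is as follows.

**Theorem 1:** Let the graph be connected, let (4) hold, and let $y^{k-1}\in\operatorname{range}A$. For every $\rho>0$, the step (6)–(7) satisfies

$$\|u^k-u^\star\|_G^2\le\frac1{1+\zeta}\|u^{k-1}-u^\star\|_G^2, \tag{11}$$

where

$$\zeta=\min\left\{\frac{2\rho\sigma^2}{\mu+L+4\rho\delta_{\max}},\ \frac{\mu L}{\rho\delta_{\max}(\mu+L)}\right\}. \tag{12}$$

*Proof:* See Appendix A. ∎

The next result puts this bound in the form used in [1].

**Corollary 1:** Under the assumptions of Theorem 1, the following hold for every $\gamma>1$.

(i) Inequality (11) holds with $\zeta$ replaced by

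$$\min\left\{\frac{2\rho\mu\sigma^2}{\gamma L(\mu+L)},\ \frac{(\gamma-1)\sigma^2}{2\gamma\delta_{\max}},\ \frac{\mu L}{\rho\delta_{\max}(\mu+L)}\right\}. \tag{13}$$

(ii) The published statement (9)–(10) holds unchanged if the graph is $\delta$-regular, $\rho\ge1/(2\delta)$, and

$$\frac1\sigma+\sqrt{\frac{2\delta}{\sigma^3}}\le1. \tag{14}$$

Every complete graph with $N\ge16$ satisfies (14).

*Proof:* See Appendix B. ∎

As in [1], both sides of (11) refer to the solution of the $k$th subproblem. If the subproblem is held fixed, we can iterate (11) and use $G_0\preceq G\preceq(\delta_{\max}/\delta_{\min})G_0$. This gives linear convergence in the published norm on every connected graph:

$$\|u^k-u^\star\|_{G_0}^2\le\frac{\delta_{\max}}{\delta_{\min}}\,(1+\zeta)^{-k}\,\|u^0-u^\star\|_{G_0}^2 .$$

When the subproblem varies, convergence also requires control of the motion of $u^\star$. Neither (9) nor (11) addresses that motion, and we make no claim about convergence of the models $x_i^k$.

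## V. COUNTEREXAMPLES AND SHARPNESS

All examples below occur at the first iteration of DIN, with scalar quadratic losses and zero initialization.

### A. IMPACT OF UNEQUAL DEGREES

**Proposition 1:** On every connected irregular graph and for every $\rho>0$, there are strongly convex quadratic losses for which

$$\|u^0-u^\star\|_{G_0}>\|u^{-1}-u^\star\|_{G_0}.$$

*Proof:* See Appendix C, which includes an explicit three-device example. ∎

Thus no nonnegative constant makes (9) true in general. The faulty step is [1, Eq. (51)], which replaces $D$ by $\delta_{\min}I$ inside an inner product of two different vectors.

### B. LIMITS ON THE CONTRACTION FACTOR

**Proposition 2:** Fix a connected graph, $\rho>0$, and $0<\mu\le L$. Suppose that $\|u^0-u^\star\|_G^2\le\theta\,\|u^{-1}-u^\star\|_G^2$ for all subproblems satisfying (4). Then

$$\theta\ge1-\min\left\{\frac{2\rho\sigma^2}{L+2\rho\delta_{\min}},\ \frac{\mu}{\rho\bar\delta}\right\}. \tag{15}$$

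In particular, $\theta\ge1-2\zeta$ on every regular graph.

*Proof:* See Appendix D. ∎

On regular graphs with $\zeta$ small, the constant (12) can therefore be improved by at most a factor of about two.

The bound also refutes (10) when $G=G_0$. Take the Cartesian product of a cycle of length $m\ge20$ with the complete graph $K_8$. This graph is $9$-regular. Its Laplacian eigenvalues are $4\sin^2(\pi j/m)$ and $4\sin^2(\pi j/m)+8$, so $\sigma=2\sin(\pi/m)<1/3$ and $\sigma_{\max}^2\le12$. Choose $\rho=\mu=L=1/12$ and $\gamma=2$. The penalty lies in the range assumed in [1], and

$$\zeta_0=\min\{\sigma/2,\ \sigma/6,\ 1/18\}=\sigma/6 .$$

By (15), a valid constant $z\in[0,1/18]$ must satisfy $z/(1+z)\le2\sigma^2/19$, and hence $z\le\sigma^2/9$. This excludes $\sigma/6$. It also excludes $\sigma^2/6$, so reading the singular values in [1] as Laplacian eigenvalues does not repair the statement. The discrepancy enters in [1, Eq. (58)], where bounds for $A^T$ and $L_+$ are applied to squared norms without being squared.

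Finally, $\delta_{\min}$ cannot be kept in the third term on an irregular graph, even with the norm $G$. Fix the ratio $L/\mu$ so that $L/(\mu+L)>\delta_{\min}/\bar\delta$, take $\rho>1/(2\delta_{\min})$, and let $\mu\to0$. The third term of (10) then tends to zero, becomes the minimum, and violates the second bound in (15).

## VI. CONCLUSION

For smooth, strongly convex subproblems on a connected graph, one DIN step contracts the primal-dual error in a degree-weighted norm for every positive penalty. The proof consists of squaring the two updates and adding them. The norm and constant printed in [1] both need correction in general, and on regular graphs the corrected constant is within a factor of about two of optimal when it is small. The best constant on irregular graphs is not determined here.

## APPENDICES

### A. PROOF OF THEOREM 1

Write $(v,e)=u^{k-1}-u^\star$ and $(v_+,e_+)=u^k-u^\star$, and set

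$$c=\frac{\mu+L}2,\qquad M=\rho L_++cI,\qquad r=(I-Q/c)\,e_+ .$$

By (4), $\|r\|\le\frac{L-\mu}{2c}\|e_+\|$, that is, $c\|r\|^2\le(c-\mu L/c)\|e_+\|^2$.

Substitute (7) and $2D=L_++A^TA$ into (6), and subtract (5). This gives $(Q+\rho L_+)e_++A^Tv_+=\rho L_+e$. After adding $cr$ to both sides, the two updates read

$$Me_++A^Tv_+=\rho L_+e+cr,\qquad v_+-\rho Ae_+=v. \tag{16}$$

Square the first equation in the norm of $M^{-1}$, and the second in the Euclidean norm:

$$\|e_+\|_M^2+2\langle Ae_+,v_+\rangle+\|A^Tv_+\|_{M^{-1}}^2=\|\rho L_+e+cr\|_{M^{-1}}^2\le\rho\|e\|_{L_+}^2+c\|r\|^2, \tag{17}$$

$$\|v_+\|^2-2\rho\langle Ae_+,v_+\rangle+\rho^2\|Ae_+\|^2=\|v\|^2. \tag{18}$$

The inequality in (17) is convexity of the square. In an orthonormal eigenbasis of $\rho L_+$, it reads $(\ell s+ct)^2/(\ell+c)\le\ell s^2+ct^2$ in each coordinate, where $\ell\ge0$ is the eigenvalue.

Add $\rho$ times (17) to (18). The cross terms cancel. Using $L_++A^TA=2D$ and the bound on $r$, we obtain

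$$\Big(\|v_+\|^2+\rho\|A^Tv_+\|_{M^{-1}}^2\Big)+\Big(2\rho^2\|e_+\|_D^2+\frac{\rho\mu L}{c}\|e_+\|^2\Big)\le\|v\|^2+\rho^2\|e\|_{L_+}^2. \tag{19}$$

By (2), the right side is at most $\|u^{k-1}-u^\star\|_G^2$. Since $v_+\in\operatorname{range}A$, (2) also shows that the left side is at least

$$\Big(1+\frac{\rho\sigma^2}{c+2\rho\delta_{\max}}\Big)\|v_+\|^2+\Big(1+\frac{\mu L}{2c\rho\delta_{\max}}\Big)\,2\rho^2\|e_+\|_D^2\ \ge\ (1+\zeta)\,\|u^k-u^\star\|_G^2. \qquad∎$$

*Remark:* The brevity does not come from $\phi$ being quadratic. Let $\phi$ be twice continuously differentiable with $\mu I\preceq\nabla^2\phi\preceq LI$, and let $B\succeq0$ be nonzero. Consider (7) together with

$$\nabla\phi(d^k)+A^Ty^k+B(d^k-d^{k-1})=0 .$$

Then (16)–(18) hold with $Q=\int_0^1\nabla^2\phi(d^\star+te_+)\,dt$ and with $B$ in place of $\rho L_+$. Add them as before and discard $\rho^2\|Ae_+\|^2$. This shows that $\|v\|^2+\rho\|e\|_B^2$ contracts with constant

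$$\min\left\{\frac{\rho\sigma^2}{c+\|B\|},\ \frac{\mu L}{c\|B\|}\right\}.$$

For $B=\epsilon I$, this is the constant of [5, Theorem 1] at the best value of its free parameter. For $B=\rho L_+$, it gives the contraction of [3, Theorem 1] for such $\phi$, with a different constant.

### B. PROOF OF COROLLARY 1

Let $a$ be the first term of (12). With $c=(\mu+L)/2$,

$$\frac1a=\frac{c}{\rho\sigma^2}+\frac{2\delta_{\max}}{\sigma^2}. \tag{20}$$

In each part, the third term of the stated constant equals the second term of (12). It therefore suffices to show that the constant is at most $a$.

(i) Let $z$ be the value of (13). Its first two terms, together with $\mu\le L$ and (20), give $z/a\le1/\gamma+(\gamma-1)/\gamma=1$.

(ii) Here $G=G_0$ and $\zeta_0\ge0$. The first term of (10) gives $\zeta_0\le\rho\sigma/c$. The product of its first and third terms gives

$$\zeta_0^2\le\frac{\mu^2\sigma}{2\gamma c^2\delta}\le\frac{\sigma}{2\delta}.$$

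By (20) and (14), $\zeta_0/a\le1/\sigma+\sqrt{2\delta/\sigma^3}\le1$.

A complete graph has $\sigma^2=N$ and $\delta<N$. The left side of (14) is then at most $N^{-1/2}+\sqrt2\,N^{-1/4}$, which is below $1$ for $N\ge16$. ∎

### C. PROOF OF PROPOSITION 1

We first construct the test instances. Let $p=1$ and $h>0$. Choose a multiple $e$ of the all-ones vector $\mathbf 1$ and a vector $v\in\operatorname{range}A$. Put

$$g=-he-A^Tv,\qquad f_i(x)=\tfrac h2x^2+g_ix,\qquad\alpha_i=0,$$

and start DIN from $x^0=0$ and $u^{-1}=0$. Then $Q=hI$, and (5) gives $u^\star=-(v,e)$, so the initial error is $(v,e)$. Positive $\alpha_i<h$ give the same subproblem if the curvature of $f_i$ is lowered to $h-\alpha_i$. Since $L_+e=2De$, the next error is

$$e_+=(hI+2\rho D)^{-1}(2\rho De-A^Tv),\qquad v_+=v+\rho Ae_+. \tag{21}$$

Now let the graph be connected and irregular. Some edge joins vertices of different degrees, so $w=AD^{-1}\mathbf 1\ne0$. Take $e=\mathbf 1$ and $v=-2t\rho w$. At $h=0$, formula (21) gives $e_+=\mathbf 1+tD^{-1}A^Tw$, and both $v$ and $v_+$ are $O(t)$. Hence

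$$\|(v_+,e_+)\|_{G_0}^2-\|(v,e)\|_{G_0}^2=4\rho^2\delta_{\min}\|w\|^2\,t+O(t^2).$$

Fix $t>0$ small enough that this is positive. Formula (21) is continuous in $h$, so the difference stays positive for small $h>0$. ∎

For an explicit instance, take the path on three vertices, with $h=\rho/10$, $e=\mathbf 1$, and $v=\rho(-1,1)^T$. Then $A^Tv=\rho(-1,2,-1)^T$, and both end entries of $e_+$ equal $10/7$. The squared $G_0$-error rises from $8\rho^2$ to at least $400\rho^2/49>8\rho^2$. This holds for every $\rho>0$, including the range $[1/2,1/\sqrt3]$ assumed in [1].

### D. PROOF OF PROPOSITION 2

We use two of the instances from Appendix C.

First take $h=L$, $e=0$, and a unit vector $v\in\operatorname{range}A$ with $\|A^Tv\|=\sigma$. By (21),

$$\theta\ge\|v_+\|^2\ge1+2\rho\langle A^Tv,e_+\rangle=1-2\rho\|A^Tv\|^2_{(LI+2\rho D)^{-1}}\ge1-\frac{2\rho\sigma^2}{L+2\rho\delta_{\min}} .$$

Next take $h=\mu$, $e=\mathbf 1$, and $v=0$. The $i$th entry of $e_+$ is $(1+\mu/(2\rho\delta_i))^{-1}$. Since $(1+t)^{-2}\ge1-2t$ for $t\ge0$,

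$$\theta\ge\frac{\|e_+\|_D^2}{\|e\|_D^2}\ge\frac{\sum_i(\delta_i-\mu/\rho)}{\sum_i\delta_i}=1-\frac{\mu}{\rho\bar\delta}.$$

This proves (15). On a regular graph, each term of the minimum in (15) is at most twice the corresponding term of (12), because $\mu+L\le2L$. Hence $\theta\ge1-2\zeta$. ∎
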